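\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Real}{\mathbb R}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathcal R}
\newcommand{\area}{\mathrm{area}}

\begin{document}

\title{Robustness of Point Cloud Extension Operators by Reparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}

\textit{We give a short, self-contained proof of the approximation theorem of Atzmon, Maron and Lipman for point convolutional neural networks. The theorem says that Gaussian extensions of sampled functions converge to a surface integral, and that for narrow Gaussians this integral recovers the function, the surface, and its mean curvature normal.}

\textit{The proof rests on one substitution, made before differentiating. It writes the surface integral locally as an average against a fixed planar Gaussian. The value and the gradient then have pointwise convergent integrands, and both limits follow from dominated convergence.}

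\section{Introduction}

Atzmon, Maron and Lipman \cite{AML} convolve functions on a point cloud $X$ by first extending them to $\Real^3$ as sums of Gaussians of width $\sigma$. Their main theorem \cite[Theorem~2]{AML} explains why the result depends on the sampled surface $S$ and hardly on the sample. It makes three claims: (i) as $X$ becomes dense, the extension of a function $f$ tends to an integral $\E_S[f]$ over $S$; (ii) as $\sigma\to0$, this integral tends to $f$ on $S$ and to zero elsewhere; and (iii) on $S$, the gradient $\nabla\E_S[\ones]$ tends to the mean curvature normal $-Hn$.

Claim (i) is about Riemann sums. The main difficulty is in (iii). If one differentiates the Gaussian and then rescales, the tangential part of the integrand has size $1/\sigma$. Its leading term must be cancelled by symmetry, and the distortions of distance and area must be controlled well enough to survive division by $\sigma$.

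We avoid creating this term. Write $S$ locally as a graph over a tangent plane, and let $v$ be the horizontal coordinate of the evaluation point. Substituting $u=v+\sigma z$ for the integration variable removes $v$ from the horizontal factor of the Gaussian, so that this factor is never differentiated. The resulting identity, \eqref{e:key} below, gives (ii) when evaluated at the origin and (iii) when differentiated there. The only geometry needed for these two claims is the area element and the mean curvature of a graph.

\section{Previous Work}

\paragraph{The original proof.}
In \cite{AML}, claim (ii) is reduced to the case $f=\ones$. That case is proved by comparing $S$ with its tangent plane on a disk of radius $\sigma^{1-\tau}$, splitting the error into four terms, and choosing $\tau<1/4$. Claim (iii) is deduced from an argument of Belkin and Niyogi \cite{BN} and the identity relating mean curvature to the Laplace--Beltrami operator. We use none of these steps. For (i) we keep the Riemann sum argument of \cite{AML}, and also prove a fact used there tacitly: Voronoi cells overlap in sets of zero area.

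\paragraph{Kernel Laplacians.}
The convergence of kernel operators to the Laplace--Beltrami operator \cite{BN,CL,HAL} gives (iii) when applied to the coordinate functions. It is proved by expanding the chordal distance, the volume element and the function in local coordinates, discarding odd terms, and bounding the remainders.

\paragraph{Approximate mean curvature.}
The closest direct treatment of (iii) that we know concerns compactly supported kernels on $C^2$ submanifolds. It is due to Buet and Rumpf \cite[Proposition~3.3]{BR}. Sagueni \cite[Section~2]{Sag} reproves and extends it in a graph chart. There the kernel, the Jacobian and the domain are flattened by separate estimates, the tangential part is removed by symmetry, and the normal part is identified through a convergence theorem for varifolds.

\paragraph{Gaussian-smoothed measures.}
Up to normalization, $\E_S[f]$ is the Gaussian smoothing of the measure $f\,da$, whose logarithmic gradient has been expanded in several recent papers. Chen, Li and Yao \cite[Theorem~3.4]{CLY} obtain the mean curvature term. Sakamoto and Sakamoto \cite[Appendix~B]{SS} include the gradient of the density, and Brosse and Dalalyan \cite{BD} allow boundaries and corners. The arguments of \cite{CLY,BD} also change coordinates before differentiating. They derive an expansion around a base point that moves with the evaluation point, and then differentiate it, remainder included. This gives uniform estimates near $S$, which go beyond the theorem considered here. We keep one fixed chart and differentiate an identity, so we need neither a nearest-point projection nor remainder estimates.

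\paragraph{Borrowed ideas.}
Rescaling followed by dominated convergence is a textbook form of Laplace's method. Splitting a Gaussian into horizontal and vertical factors over a graph is familiar from threshold schemes for mean curvature flow; see Evans \cite{Evans}. Moving a parameter out of a Gaussian density before differentiating is the reparameterization trick of variational inference \cite{KW}. The limits we prove are known. Our contribution is the proof obtained by combining these devices.

\section{Method}\label{s:method}

\paragraph{Notations.}
Throughout, $S\subset\Real^3$ is a compact smooth embedded surface without boundary, with area element $da$, geodesic distance $d_S$ and tangential gradient $\nabla_S$. For a local unit normal $n$, the mean curvature is $H=\frac12\operatorname{div}_S n$. The vector $Hn$ does not depend on the choice of $n$. For $\sigma>0$ and $r\in\Real$ let
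\[
\Phi_\sigma(r)=e^{-r^2/(2\sigma^2)},\qquad c=\frac1{2\pi\sigma^2}.
\]
We write $d\gamma(z)=\frac1{2\pi}e^{-|z|^2/2}\,dz$ for the standard Gaussian probability measure on $\Real^2$. Its covariance is the identity, so $\int z^TAz\,d\gamma(z)=\operatorname{tr}A$ for every $2\times2$ matrix $A$.

\paragraph{Goal.}
The continuous extension operator of \cite{AML} is
\begin{equation}\label{e:ES}
\E_S[f](x)=c\int_S f(y)\,\Phi_\sigma(|x-y|)\,da(y),\qquad x\in\Real^3.
\end{equation}
For $f$ supported near a point $p\in S$, we want to write it as an integral against $\gamma$.

\subsection*{Graph chart}
Definition \eqref{e:ES} commutes with rigid motions, so we may assume that $p=0$ and $n(p)=(0,0,1)$. An open neighborhood $U$ of $p$ in $S$ is then a graph $\{(u,h(u)):u\in D\}$ over an open disk $D$ centered at $0$, with $h(0)=0$ and $\nabla h(0)=0$. After multiplying $h$ by a bump function and shrinking $D$ and $U$, we may take $h$ to be smooth on all of $\Real^2$ and compactly supported. From $n=(-\nabla h,1)/\sqrt{1+|\nabla h|^2}$ we have
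\begin{equation}\label{e:H}
H(p)=-\tfrac12\operatorname{tr}A,\qquad A=\nabla^2h(0).
\end{equation}
The Hessian of $h$ is bounded. By Taylor's theorem, the rescaled height $q_\sigma(z)=h(\sigma z)/\sigma^2$ therefore satisfies
\begin{equation}\label{e:q}
|q_\sigma(z)|\le C|z|^2,\qquad q_\sigma(z)\xrightarrow{\sigma\to0}\tfrac12z^TAz,
\end{equation}
with $C$ independent of $\sigma$ and $z$.

\subsection*{Reparameterization}
Let $f\in C(S,\Real)$ have compact support in $U$. Absorb the area element into $f$ by setting
\[
b(u)=f(u,h(u))\sqrt{1+|\nabla h(u)|^2}\quad\text{on }D,\qquad b=0\quad\text{off }D.
\]
Then $b$ is continuous and compactly supported, and $b(0)=f(p)$. If $f$ is $C^1$ then so is $b$, and $(\nabla b(0),0)=\nabla_Sf(p)$, because the square root attains its minimum value $1$ at $u=0$.

For $x=(v,t)\in\Real^2\times\Real$ and $y=(u,h(u))$, the Gaussian factors as
\[
\Phi_\sigma(|x-y|)=\Phi_\sigma(|u-v|)\,\Phi_\sigma(t-h(u)).
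\]
The substitution $u=v+\sigma z$ turns $c\,\Phi_\sigma(|u-v|)\,du$ into $d\gamma(z)$. Hence, for all $(v,t)$ and all $\sigma>0$,
\begin{equation}\label{e:key}
\boxed{\;\E_S[f](v,t)=\int_{\Real^2}b(v+\sigma z)\,\Phi_\sigma\big(t-h(v+\sigma z)\big)\,d\gamma(z).\;}
\end{equation}

\section{Properties}

\subsection{Robustness}

\paragraph{Discrete extension operator.}
Let $X=\{x_i\}\subset S$ be a finite set of distinct points. It is a \emph{$\delta$-net} if every point of $S$ is within geodesic distance $\delta$ of $X$. Its Voronoi cells and weights are
\[
\Omega_i=\{y\in S: d_S(y,x_i)\le d_S(y,x_{i'})\text{ for all }i'\},\qquad \omega_i=\area(\Omega_i).
\]
Restricting $f$ to $X$ and extending the samples, as in \cite{AML}, gives
\[
\E_X\circ\R_X[f](x)=c\sum_i\omega_i\,f(x_i)\,\Phi_\sigma(|x-x_i|).
\]

\paragraph{The three limits.}
The following statement contains \cite[Theorem~2]{AML}. The clause on derivatives in (i) and the case of nonconstant $f$ in (iii) are not part of that theorem, but take no further argument. The proof is in Appendix~\ref{app:proofs}.

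\begin{theorem}\label{thm:main}
Let $S\subset\Real^3$ be a compact smooth surface and let $f\in C(S,\Real^J)$.
\begin{enumerate}
\item[(i)] Fix $\sigma>0$. If $X$ is a $\delta$-net and $\delta\to0$, then
\[
\E_X\circ\R_X[f]\to\E_S[f]
\]
uniformly on $\Real^3$, together with the first derivatives.
\item[(ii)] For every $x\in\Real^3$,
\[
\lim_{\sigma\to0}\E_S[f](x)=\begin{cases}f(x)&x\in S,\\0&x\notin S.\end{cases}
\]
In particular, $\E_S[\ones]$ tends pointwise to the indicator function $\chi_S$.
\item[(iii)] For every $p\in S$,
\[
\lim_{\sigma\to0}\nabla\E_S[\ones](p)=-H(p)\,n(p).
\]
More generally, $\nabla\E_S[f](p)\to\nabla_Sf(p)-f(p)H(p)\,n(p)$ for $f\in C^1(S,\Real)$.
\end{enumerate}
\end{theorem}

\subsection{Revisiting the sphere}
The unit sphere checks the sign and the normalization. With $r=|x|>0$, spherical coordinates give
\[
\E_S[\ones](x)=\frac1{\sigma^2}\int_{-1}^1e^{-(r^2+1-2rs)/(2\sigma^2)}\,ds=\frac{\Phi_\sigma(r-1)-\Phi_\sigma(r+1)}{r}.
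\]
At $r=1$ the value tends to $1$ and the radial derivative tends to $-1$. This agrees with $H=1$ for the outward normal.

\section{Conclusions}
Both small-width limits of the extension operator come from the single identity \eqref{e:key}. Mean curvature enters as the Gaussian average of the rescaled height of the surface. The proofs of (ii) and (iii) use only two continuous derivatives of $h$, so they apply unchanged to $C^2$ surfaces. As in \cite{AML}, these two limits are pointwise and are taken after the limit $\delta\to0$. We make no claim about rates in $\sigma$; for those see \cite{CLY,BD}.

\begin{thebibliography}{99}
\small
\bibitem{AML} M.~Atzmon, H.~Maron, and Y.~Lipman. Point convolutional neural networks by extension operators. \emph{ACM Trans. Graph.}, 37(4), 2018. arXiv:1803.10091.
\bibitem{BN} M.~Belkin and P.~Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. In \emph{COLT}, 2005.
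\bibitem{BD} N.~Brosse and A.~S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.
\bibitem{BR} B.~Buet and M.~Rumpf. Mean curvature motion of point cloud varifolds. \emph{ESAIM Math. Model. Numer. Anal.}, 56, 2022.
\bibitem{CLY} J.~Chen, R.~Li, and Z.~Yao. Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171, 2026.
\bibitem{CL} R.~R. Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 21, 2006.
\bibitem{dC} M.~P. do~Carmo. \emph{Riemannian Geometry}. Birkh\"auser, 1992.
\bibitem{Evans} L.~C. Evans. Convergence of an algorithm for mean curvature motion. \emph{Indiana Univ. Math. J.}, 42, 1993.
\bibitem{HAL} M.~Hein, J.-Y. Audibert, and U.~von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. \emph{J. Mach. Learn. Res.}, 8, 2007. arXiv:math/0608522.
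\bibitem{KW} D.~P. Kingma and M.~Welling. Auto-encoding variational Bayes. In \emph{ICLR}, 2014.
\bibitem{Sag} A.~Sagueni. Approximations of the mean curvature, and the Buet--Rumpf approximate mean curvature flow. arXiv:2509.06438, 2025.
\bibitem{SS} R.~Sakamoto and K.~Sakamoto. The geometry of phase transitions in generative dynamics via projection caustics. arXiv:2606.13191, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Limits of the extension operator}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Working componentwise, we assume $J=1$.

\medskip\noindent\emph{Dense samples.}
Let $K$ be the function $x\mapsto c\,\Phi_\sigma(|x|)$ or one of its first partial derivatives. It is bounded and Lipschitz, with some Lipschitz constant $L$. Let $m$ be the modulus of continuity of $f$. The cells $\Omega_i$ cover $S$ and overlap in zero area (Lemma~\ref{lem:cells}), and $|y-x_i|\le d_S(y,x_i)\le\delta$ on $\Omega_i$. So for every $x\in\Real^3$,
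\begin{align*}
\Big|\sum_i\omega_if(x_i)K(x-x_i)&-\int_Sf(y)K(x-y)\,da(y)\Big|\\
&\le\sum_i\int_{\Omega_i}\big|f(x_i)K(x-x_i)-f(y)K(x-y)\big|\,da(y)\\
&\le\area(S)\,\big(|K|_\infty\,m(\delta)+|f|_\infty L\delta\big).
\end{align*}
The last expression tends to $0$ with $\delta$, which proves (i).

\medskip\noindent\emph{Localization.}
Suppose that $f(y)=0$ for all $y\in S$ with $|y-x|<r$, where $r>0$. Then \eqref{e:ES} and its gradient give
\[
|\E_S[f](x)|+|\nabla\E_S[f](x)|=O\big(\sigma^{-4}e^{-r^2/(2\sigma^2)}\big)\xrightarrow{\sigma\to0}0.
\]
For $x\notin S$ the hypothesis holds vacuously with $r=\operatorname{dist}(x,S)$, and this proves (ii) off $S$. For $x=p\in S$, take the chart of Section~\ref{s:method} and a smooth function $\eta$ on $S$ that has compact support in $U$ and equals $1$ near $p$. By the same estimate, $(1-\eta)f$ contributes nothing to either limit. Replacing $f$ by $\eta f$, we may therefore use \eqref{e:key}.

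\medskip\noindent\emph{The value.}
At $(v,t)=0$, identity \eqref{e:key} reads
\[
\E_S[f](p)=\int b(\sigma z)\,e^{-\sigma^2q_\sigma(z)^2/2}\,d\gamma(z).
\]
The integrand is bounded by $|b|_\infty$, and by \eqref{e:q} it tends pointwise to $b(0)=f(p)$. Dominated convergence proves (ii) on $S$.

\medskip\noindent\emph{The gradient.}
Let $f$ be $C^1$. For fixed $\sigma$, the integrand of \eqref{e:key} has bounded continuous derivatives in $(v,t)$, so we may differentiate under the integral. Using $\Phi_\sigma'(r)=-r\,\Phi_\sigma(r)/\sigma^2$ and setting $(v,t)=0$, we get
\[
\nabla\E_S[f](p)=\int\Big[\big(\nabla b(\sigma z),0\big)+b(\sigma z)\,q_\sigma(z)\,\big(-\nabla h(\sigma z),1\big)\Big]\,e^{-\sigma^2q_\sigma(z)^2/2}\,d\gamma(z).
\]
The functions $b$, $\nabla b$ and $\nabla h$ are bounded. By \eqref{e:q}, the integrand is thus bounded by $C'(1+|z|^2)$, with $C'$ independent of $\sigma$. Dominated convergence, \eqref{e:q} and \eqref{e:H} give
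\[
\lim_{\sigma\to0}\nabla\E_S[f](p)=\big(\nabla b(0),0\big)+b(0)\Big(\int\tfrac12z^TAz\,d\gamma(z)\Big)n(p)=\nabla_Sf(p)-f(p)H(p)\,n(p).
\]
This is (iii).
\end{proof}

\subsection{Overlaps of Voronoi cells}

It remains to justify splitting the integral over the closed cells $\Omega_i$ in (i). This is the standard argument that shortest paths do not branch. We use three textbook facts \cite[Chapters~3 and~7]{dC}: two points in one component of a compact surface are joined by a shortest path; a shortest path, parameterized by arc length, is a geodesic; and a geodesic is determined by its position and velocity at one time.

\begin{lemma}\label{lem:cells}
If $X$ is a $\delta$-net and $i\ne i'$, then $\area(\Omega_i\cap\Omega_{i'})=0$.
\end{lemma}

\begin{proof}
Let $\exp$ be the exponential map at $x_i$. A point of $\Omega_i\cap\Omega_{i'}$ has the same finite distance to $x_i$ and to $x_{i'}$. It therefore lies in $\exp(N)$, where $N$ is the closed set
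\[
N=\{w\in T_{x_i}S:\ d_S(\exp w,x_i)=d_S(\exp w,x_{i'})=|w|\}.
\]
Note that $0\notin N$. Suppose that $w,\lambda w\in N$ with $\lambda>1$. Follow a shortest path from $x_{i'}$ to $\exp w$, and continue along $\exp(sw)$ for $1\le s\le\lambda$. This path has length $\lambda|w|=d_S(x_{i'},\exp(\lambda w))$, so it is a geodesic. It has the same length and the same final arc as the geodesic $\exp(sw)$, $0\le s\le\lambda$. The two therefore start at the same point, contradicting $x_i\ne x_{i'}$.

Thus $N$ meets each ray from the origin at most once, and integration in polar coordinates shows that it has zero area. So does its image under the smooth map $\exp$.
\end{proof}

\end{document}
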